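\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\corr}{Corr}
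\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\LARGE The Slowest Mixing Gaussian Vector Autoregressions\\ of Given Order and Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yin (2019) studied $\rho$-mixing of high dimensional Gaussian VAR(1) models under three assumptions: the coefficient matrix has rank $k$, the innovation covariance is bounded below by $\delta$, and the stationary covariance is bounded above by $\zeta$. We determine what these assumptions give for Gaussian VAR($d$) models. For fixed $\kappa=\zeta/\delta>1$, the largest $\rho$-mixing time over all dimensions is $\exp\{(1+o(1))\,dF(k/d)\}$ as $d\to\infty$, uniformly in $k$. The function $F$ is given by the Green function of the union of a disc and a circular arc. The exponent is asymptotic to $2\sqrt{kd\log\kappa}$ when $k=o(d)$, and it saturates at $d\log\kappa$ when $k$ reaches $d$. The main step is a construction of slowly mixing models that attain this exponent at every rank.
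\end{abstract}

\section{Introduction}
A mixing bound for a high dimensional time series is useful only if its constants are controlled as the model grows. For Gaussian processes, \citet{KR} showed that the $\alpha$- and $\rho$-mixing coefficients are comparable, and that the latter are canonical correlations. \citet{HW} obtained dimension-free $\alpha$-mixing bounds for Gaussian VAR(1) models in this way, and showed that $\beta$-mixing behaves differently. \citet{Yin} proposed to verify $\rho$-mixing through Pearson's mean square contingency $\phi^2$. That paper bounds $\phi^2$ for a Gaussian VAR(1) with coefficient rank $k$, innovation covariance $\Sigma\succeq\delta I$ and stationary covariance $\Gamma\preceq\zeta I$.

These assumptions place no explicit bound on the coefficients or on the spectral density, and they make sense for any number $d$ of lags. We ask how much mixing they guarantee. Put $\kappa=\zeta/\delta$. When $d=1$, the inequality $\Sigma\succeq\Gamma/\kappa$ gives $\rho(n)^2\le(1-1/\kappa)^n$, and the rank plays no role. With many lags it plays a large one. For fixed $\kappa>1$ and $d\to\infty$, we prove that the logarithm of the worst mixing time of a Gaussian VAR($d$) satisfying the three assumptions is asymptotic to
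\[
2\sqrt{kd\log\kappa}\ \text{ if }k=o(d),\qquad
dF(k/d)\ \text{ in general},\qquad
d\log\kappa\ \text{ if }k\ge d,
\]
with $F$ as in Definition \ref{def:F}. Thus a bound free of the dimension holds at every order, but no bound polynomial in $d$ holds, even at rank one.

Earlier work on high dimensional VAR($d$) models, such as \citet{BM}, takes the extreme eigenvalues of the spectral density as given parameters. \citet{TP} showed, under different assumptions, that controllability Gramians and sample complexities of linear systems can degrade exponentially in the controllability index. The closest results are in the theory of orthogonal polynomials on the unit circle \citep{Simon}. There the Szeg\H{o} recursion bounds a scalar autoregressive polynomial through its partial autocorrelations, and constant partial autocorrelations give the Geronimus polynomials of an arc. The scalar case of our theorem can be derived from these classical facts. The matrix recursion \citep{DPS} also yields an upper bound, which has the right leading term when $k=o(d)$ but does not see the saturation at $k=d$. To our knowledge, the exponent $F$ and the matching constructions for $k>1$ are new.

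The rest of this section gives the definitions. Section 2 relates mixing to the growth of matrix polynomials, proves the main theorem, and constructs the examples. The classical results we use and the potential theoretic lemmas are in Appendix A.

\begin{definition}
For $\sigma$-fields $\mathcal A,\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of $|\corr(Y,Z)|$ over real nonconstant $Y\in L^2(\mathcal A)$ and $Z\in L^2(\mathcal B)$. The $\rho$-mixing coefficients and the mixing time of a stationary process $\X$ are
\[
\rho(\X,n)=\rho\big(\sigma\{\X(t):t\le0\},\sigma\{\X(t):t\ge n\}\big),\qquad
\tau(\X)=\min\{n\ge1:\rho(\X,n)\le1/2\}.
\]
\end{definition}

\begin{definition}\label{def:F}
Fix $\kappa>1$ and put $s=\kappa^{-1/2}$. Let
\[
\mathbb D_s=\{z\in\C:|z|\le s\},\qquad J(\theta)=\{e^{it}:\theta\le|t|\le\pi\}.
\]
For $0<\lambda<1$, let $E_\lambda=\mathbb D_s\cup J(\theta)$, where $\theta\in(0,\pi)$ is the unique angle for which this set has logarithmic capacity $s^\lambda$ (Lemma \ref{A:F}). For $\lambda\ge1$, let $E_\lambda=\mathbb D_s$. Write $g_\lambda$ for the Green function of the complement of $E_\lambda$ with pole at infinity, and set
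\[
F(\lambda)=2g_\lambda(1).
\]
In particular, $F(\lambda)=\log\kappa$ for $\lambda\ge1$.
\end{definition}

\subsection{Triangular Array Setting}
By a \emph{Gaussian VAR($d$)} we mean a centered stationary Gaussian process in some $\R^p$ with
\begin{equation}\label{eq:model}
\X(t)=A_1\X(t-1)+\dots+A_d\X(t-d)+\xi(t),
\end{equation}
where $\xi(t)\sim N_p(0,\Sigma)$ is independent of $\{\X(t'):t'<t\}$ and $\Sigma\succ0$. We write $\Gamma=\var\X(t)$.

In the arrays of \citet{HW} and \citet{Yin}, row $T$ consists of $T$ observations from a model of dimension $p_T$. We also let the order $d_T$ and the rank $k_T$ depend on the row, while $\delta$ and $\zeta$ stay fixed. All our bounds are uniform in the dimension, so we usually omit $T$.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $B^*$ for the conjugate transpose. The vector $e_1$ is the first coordinate vector, and $N$ is the square matrix with ones on the superdiagonal and zeros elsewhere. The unit circle is $\T$, and $\int_\T$ denotes the average over it. A compact set $K\subset\C$ has capacity $\capa K$, equilibrium measure $\mu_K$ and Green function $g_K$. The constants $c,C>0$, and those implied by $O(\cdot)$, depend only on $\kappa$ unless stated otherwise. They may change from line to line.

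\section{VAR($d$) Models}
The state $\W(t)=(\X(t),\dots,\X(t-d+1))$ is a Markov chain,
\begin{equation}\label{eq:state}
\W(t)=\mathsf A\W(t-1)+(\xi(t),0,\dots,0),
\end{equation}
where $\mathsf A$ is the companion matrix. The matrix $\var\W(0)-\mathsf A^d\var\W(0)(\mathsf A^d)\tp=\var\{\W(d)\mid\W(0)\}$ is positive definite, so $\mathsf A$ has spectral radius less than one. Hence $\Phi(z)=I-\sum_jA_jz^j$ is invertible for $|z|\le1$. The spectral density on $\T$ is $f=(\Phi^*\Sigma^{-1}\Phi)^{-1}$, and $\int_\T f=\Gamma$.

We begin with three lemmas. The first says that slow mixing forces $f^{-1}$ to be large somewhere.

\begin{lemma}\label{lem:upper}
Let $\X$ be a Gaussian VAR($d$) and let $M=\max_\T\|\Sigma^{-1/2}\Phi\,\Gamma^{1/2}\|^2$. Then $\rho(\X,n)\le\exp\{-n/(2d^2M)\}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Both sides are invariant under invertible linear changes of coordinates, so assume $\Gamma=I$. Then $\var\W(d)\preceq dI$. Given $\W(0)$, the vector $(\X(1),\dots,\X(d))$ has covariance $(L\tp L)^{-1}$, where $L$ is the block lower triangular Toeplitz matrix formed from the coefficients of $\Sigma^{-1/2}\Phi$. Since $\|L\|^2\le M$,
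\[
\var\{\W(d)\mid\W(0)\}\succeq(dM)^{-1}\var\W(d).
\]
By Proposition \ref{A:classical}(a), the squared maximal correlation of $\W(0)$ and $\W(d)$ is at most $1-1/(dM)$. Proposition \ref{A:classical}(b), applied to the chain $\{\W(jd)\}_j$, gives $\rho(\X,n)^2\le\{1-1/(dM)\}^{\lceil n/d\rceil}$.
\end{proof}

A large value of $f^{-1}$ need not cause slow mixing of the same process. The second lemma shows that it does so after a rotation is inserted at each time step. This is a probabilistic form of the Aleksandrov--Clark perturbation \citep{Clark,Simon}.

\begin{lemma}\label{lem:rotate}
Let $\X$ be a Gaussian VAR($d$) in $\R^k$ with $\Gamma=I$, and let $M_1=\|f(1)^{-1}\|$. There are an orthogonal matrix $U$ and a Gaussian VAR($d$) $\X'$ in $\R^k$, with stationary covariance $I$ and innovation covariance $U\Sigma U\tp$, such that
\[
\rho(\X',n)\ge1-10(n+d)/M_1\qquad\text{for all }n\ge1.
\]
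\end{lemma}

\begin{proof}
We may assume $M_1>20$. Choose a unit vector $x$ for which $b=\Phi(1)\tp\Sigma^{-1/2}x$ has $|b|^2=M_1$. The variables $\epsilon(t)=x\tp\Sigma^{-1/2}\xi(t)$ are independent standard normals. Write $\Phi(z)=\Phi(1)+(1-z)\widetilde\Phi(z)$ with $\deg\widetilde\Phi\le d-1$, as in \citet{BN}. This gives $a\in\R^{kd}$ such that
\begin{equation}\label{eq:BN}
a\tp\W(t)+b\tp\Pi\W(t)=a\tp\W(t-1)+\epsilon(t),
\end{equation}
where $\Pi$ extracts the first block. Equation \eqref{eq:BN} is an algebraic consequence of the single step \eqref{eq:state}.

Let $K=\cov\{\W(t),\X(t)\}$, with blocks $K_1=I,K_2,\dots,K_d$, and put $w=K\tp a$. Since $\W(t)-K\X(t)$ is independent of $\X(t)$, taking variances in \eqref{eq:BN} gives $|b+w|^2=|w|^2+1$. Therefore
\[
\eta:=|b+w|-|w|=\frac1{|b+w|+|w|}\le M_1^{-1/2},\qquad
|w|\ge\frac{|b|-\eta}2\ge\frac{19}{40}M_1^{1/2}.
\]
Choose an orthogonal $U$ such that $U\tp w$ points in the direction of $b+w$. Then $U\tp w=b+w-u$ with $|u|=\eta$.

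The map $I+K(U-I)\Pi$ replaces $\X(t)$ by $U\X(t)$ and leaves $\W(t)-K\X(t)$ unchanged. It therefore preserves the law of $\W(t)$. So there is a stationary Gaussian chain $\W'$ with
\[
\W^\circ(t)=\mathsf A\W'(t-1)+(\xi(t),0,\dots,0),\qquad
\W'(t)=\{I+K(U-I)\Pi\}\W^\circ(t),
\]
in which $\xi(t)$ is independent of the past and both $\W^\circ(t)$ and $\W'(t)$ have the law of $\W(t)$. Put $\X'(t)=\Pi\W'(t)=U\Pi\W^\circ(t)$. For $j\ge2$ the blocks of $\W'$ satisfy
\[
\W'_j(t)=\W'_{j-1}(t-1)+K_j(I-U\tp)\X'(t).
\]
By induction on $j$, the state $\W'(t)$ is a fixed linear function of $\X'(t),\dots,\X'(t-d+1)$. Hence $\X'(t)=U[A_1\ \cdots\ A_d]\W'(t-1)+U\xi(t)$ is a VAR($d$) with the stated covariances.

Let $Y(t)=a\tp\W'(t)$. By the choice of $U$ and by \eqref{eq:BN},
\[
Y(t)=a\tp\W^\circ(t)+(b-u)\tp\Pi\W^\circ(t)=Y(t-1)+\epsilon(t)-u\tp\Pi\W^\circ(t).
\]
Thus $\|Y(m)-Y(0)\|_{L^2}\le\sqrt m+m\eta\le2\sqrt m$ for $m\le M_1$. Also $\var Y(0)\ge|w|^2$, so
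\[
\corr\{Y(0),Y(m)\}\ge1-2m/|w|^2\ge1-10m/M_1.
\]
Take $m=n+d-1$, so that $Y(m)$ is a function of $\X'(n),\dots,\X'(m)$. This proves the claim if $m\le M_1$, and otherwise the claim is trivial.
\end{proof}

The third lemma produces a large value of $f^{-1}$ while respecting both covariance bounds. Its input is a triangular matrix.

\begin{definition}
A real upper triangular $\ell\times\ell$ matrix $R$ is \emph{$k$-admissible} if its singular values lie in $[s,1]$ and at most $k$ of them differ from $1$. The polynomials of $R$ are defined by
\begin{equation}\label{eq:q}
q_0=1,\qquad z\,(q_0,\dots,q_{\ell-1})=(q_1,\dots,q_\ell)\,R.
\end{equation}
Thus $q_i$ has degree $i$, and the row vector $\q=(q_1,\dots,q_\ell)$ satisfies $\q(z)(R-zN)=ze_1\tp$.
\end{definition}

\begin{lemma}\label{lem:triangular}
Let $R$ be $k$-admissible of size $\ell\le d$. There is a Gaussian VAR($d$) $\X$ in $\R^k$ with $\Gamma=I$, $\Sigma\succeq I/\kappa$ and
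\[
\rho(\X,n)\ge1-20\kappa dn/q_\ell(1)^2\qquad\text{for all }n\ge1.
\]
\end{lemma}

\begin{proof}
Write $I-RR\tp=BB\tp$ with $B\in\R^{\ell\times k}$. The rows of $(R\ B)$ are orthonormal, so they extend to an orthogonal matrix
\[
\mathcal U=\begin{pmatrix}R&B\\ B_1&D\end{pmatrix}.
\]
Here $D\tp D=I-B\tp B\succeq s^2I$. Define the polynomial row vector $v=\q B$. By \eqref{eq:q},
\begin{equation}\label{eq:v}
|v|^2=|\q|^2-|\q R|^2=|q_\ell|^2-1\qquad\text{on }\T.
\end{equation}
Proposition \ref{A:classical}(c) gives a Gaussian VAR($d$) $\X_0$ in $\R^k$ whose spectral density satisfies
\[
f_0^{-1}=\Phi_0^*\Sigma_0^{-1}\Phi_0=I+v^*v .
\]
Since $f_0\preceq I$, its stationary covariance satisfies $\Gamma_0\preceq I$.

We bound $\Sigma_0$ from below by the usual energy identity for the transfer function of an orthogonal system. For $x\in\C^k$ and $|z|<1$, put
\[
y=(I-zR\tp N)^{-1}B_1\tp x,\qquad h=zB\tp Ny+D\tp x=:S(z)x.
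\]
These equations say that $\mathcal U\binom yh=\binom{zNy}x$. Comparing norms, and using $|Ny|^2=|y|^2-|y_1|^2$, we get $|h|^2+|y_1|^2\le|x|^2$. The first block row gives $vh=-\q(R-zN)y=-zy_1$. Hence
\[
S^*(I+v^*v)S\preceq I\qquad\text{for }|z|<1.
\]
In particular the rational function $S$ has no poles in the closed disc, and the inequality persists on $\T$. So $\|\Sigma_0^{-1/2}\Phi_0S\|\le1$ on $\T$, and therefore at $z=0$ by the maximum principle. As $S(0)=D\tp$, this gives $\Sigma_0\succeq D\tp D\succeq s^2I$.

We now have $s^2I\preceq\Sigma_0\preceq\Gamma_0\preceq I$. The process $\Gamma_0^{-1/2}\X_0$ has stationary covariance $I$ and innovation covariance at least $s^2I$. By \eqref{eq:v}, its inverse spectral density at $1$ has norm at least $s^2q_\ell(1)^2$. Apply Lemma \ref{lem:rotate} and use $n+d\le2dn$.
\end{proof}

\subsection{Main theorem}
\begin{theorem}\label{thm:main}
Fix $0<\delta<\zeta$ and put $\kappa=\zeta/\delta$. For integers $d,k\ge1$, let $\V(d,k)$ be the class of Gaussian VAR($d$) models \eqref{eq:model}, of any dimension, that satisfy
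\begin{itemize}
\item {\bf Assumption (A1)} the matrix $[A_1\ \cdots\ A_d]$ has rank at most $k$;
\item {\bf Assumption (A2)} $\lambda_{\min}(\Sigma)\ge\delta$;
\item {\bf Assumption (A3)} $\lambda_{\max}(\Gamma)\le\zeta$.
\end{itemize}
Then the following hold.
\begin{enumerate}
\item[(i)] For every $\X\in\V(d,k)$ and every $n\ge1$,
\[
\rho(\X,n)\le\exp\Big\{-\frac{n\,e^{-dF(k/d)}}{88\kappa d^4}\Big\}.
\]
\item[(ii)] For $d\ge d_0(\kappa)$ and every $k$, there is $\X\in\V(d,k)$ of dimension $\min(k,d)$ such that, for every $n\ge1$,
\[
\rho(\X,n)\ge1-n\,e^{-(1-\varepsilon_d)\,dF(k/d)},\qquad\varepsilon_d=C\Big(\frac{\log d}d\Big)^{1/3}.
\]
\item[(iii)] $F$ is strictly increasing on $(0,1]$, and $F(\lambda)=2\sqrt{\lambda\log\kappa}+O(\lambda)$ as $\lambda\to0$.
\end{enumerate}
Consequently, as $d\to\infty$ and uniformly in $k\ge1$,
\[
\sup_{\X\in\V(d,k)}\log\tau(\X)=\{1+O(\varepsilon_d)\}\,dF(k/d).
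\]
\end{theorem}

\begin{remark}\label{rem:sharp}
Assumption (A1) is the reduced rank condition of \citet{VRW}. The proof gives the following sharper forms for $d\ge2$:
\[
\sup_{\V(d,k)}\log\tau=
\begin{cases}
2\sqrt{kd\log\kappa}+O(k+\log d),&k\le d,\\
d\log\kappa+O(\log d),&k\ge d.
\end{cases}
\]
The second line also holds with (A1) omitted. The examples extend to any larger dimension by adding independent white noise coordinates. By Proposition \ref{A:classical}(a), their $\alpha$-mixing coefficients exceed $1/(4\pi)$ at all lags below $\tau$.
\end{remark}

\begin{remark}
Consider an array with rows in $\V(d_T,k_T)$, where $d_T\to\infty$, and let $\Lambda_T=d_TF(k_T/d_T)$. By (iii), $\Lambda_T\ge c\sqrt{d_T}$. If $\limsup\Lambda_T/\log T<1$, then (i) shows that the $\rho$-mixing coefficient of row $T$ at lag $T$ tends to $0$. If $\liminf\Lambda_T/\log T>1$, then (ii) shows that it can tend to $1$. The critical order is therefore $(\log T)^2/(4k\log\kappa)$ at fixed rank $k$, and $\log T/\log\kappa$ with no rank restriction.
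\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) We have $\Gamma\preceq\kappa\Sigma$, and $\Gamma-\Sigma$ has rank at most $k$. After replacing $\X$ by $\Sigma^{-1/2}\X$, we may thus assume
\begin{equation}\label{eq:normal}
\Sigma=I,\qquad I\preceq\Gamma\preceq\kappa I,\qquad\det\Gamma\le\kappa^k.
\end{equation}
The argument uses nothing else about the model.

First we bound $\Phi$ on $\mathbb D_s$. Write $\Phi(z)^{-1}=I+\sum_{j\ge1}\Psi_jz^j$, so that $\sum_{j\ge1}\Psi_j\Psi_j\tp=\Gamma-I$. Let $r^2=s^2d/(d+1)$. For $|z|\le r$, the Cauchy--Schwarz inequality gives
\[
\|\Phi(z)^{-1}-I\|^2\le\frac{(\kappa-1)r^2}{1-r^2}=1-\frac{1-\kappa r^2}{1-r^2}\le1-\frac1{d+1},
\]
and hence $\|\Phi(z)\|\le2(d+1)$. The maximum principle for $z^{-d}\Phi(z)$ on $|z|\ge r$ then yields
\begin{equation}\label{eq:disc}
\|\Phi\|\le b_d:=2\sqrt e\,(d+1)\qquad\text{on }\mathbb D_s.
\end{equation}

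Next we bound $\Phi$ on average over $\T$. Let $x_1(z),\dots,x_p(z)$ be the eigenvalues of $\Gamma^{-1/2}f(z)\Gamma^{-1/2}$. We have $\int_\T\sum_ix_i=p$, and $\int_\T\log\det f=-2\log|\det\Phi(0)|=0$. Therefore
\[
\int_\T\sum_i(x_i-1-\log x_i)=\log\det\Gamma\le k\log\kappa.
\]
Each summand is at least $\log^+\{1/(ex_i)\}$, and $\max_ix_i^{-1}=\|\Phi\Gamma^{1/2}\|^2\ge\|\Phi\|^2$. Hence
\begin{equation}\label{eq:mean}
\int_\T\log^+(\|\Phi\|/\sqrt e)\le k\log(1/s).
\end{equation}

The function $u=d^{-1}\log^+(\|\Phi\|/b_d)$ is continuous, nonnegative and subharmonic on $\C$, and $u(z)-\log^+|z|$ is bounded above. By \eqref{eq:disc} and \eqref{eq:mean}, it vanishes on $\mathbb D_s$ and satisfies $\int_\T u\le(k/d)\log(1/s)$. If $k<d$, Lemma \ref{A:extremal} gives $\max_\T u\le F(k/d)/2$. If $k\ge d$, the same bound follows from \eqref{eq:disc} and the maximum principle for $z^{-d}\Phi(z)$. So the constant of Lemma \ref{lem:upper} satisfies
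\[
M\le\kappa b_d^2e^{dF(k/d)}\le44\kappa d^2e^{dF(k/d)},
\]
which proves (i).

The other two parts use Theorems \ref{thm:small} and \ref{thm:large}, which are proved below without reference to the present theorem.

(iii) Lemma \ref{A:F} gives strict monotonicity and the upper estimate. For the lower estimate, fix an integer $m\ge1$, take $d=mk$, and compare (i) with Theorem \ref{thm:small} as $k\to\infty$. This gives
\[
F(1/m)\ge(2/m)\log\cosh\sqrt{m\log\kappa}\ge2\sqrt{(\log\kappa)/m}-(2\log2)/m.
\]
Now take $m=\lceil1/\lambda\rceil$ and use monotonicity.

(ii) We may assume $k\le d$. Put $\Lambda=dF(k/d)$, so that $\Lambda\ge c\sqrt{kd}$ by (iii). Let $k_0=d^{1/3}(\log d)^{2/3}$. If $k\le k_0$, Theorem \ref{thm:small} and Lemma \ref{A:F} give $\rho(\X,n)\ge1-ne^{-\Lambda'}$ with
\[
\Lambda'\ge2\sqrt{kd\log\kappa}-C(k+\log d)\ge\Lambda-C(k+\log d).
\]
If $k>k_0$, Theorem \ref{thm:large} and Lemma \ref{A:F} give the same bound with
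\[
\Lambda'\ge\Big(1-\frac{C\log d}k\Big)\Lambda-C\log d.
\]
In both cases $\Lambda'\ge(1-\varepsilon_d)\Lambda$.
\end{proof}

The same argument gives the sharp growth of the mixing time when only Pearson's $\phi^2$ is controlled. Here $\phi^2$ is the $\chi^2$ divergence of a joint law from the product of its two marginals.

\begin{corollary}
Fix $\gamma>0$. Consider all Gaussian VAR($d$) models, of any dimension and rank, in which $\phi^2$ between $\X(t)$ and $(\X(t-1),\dots,\X(t-d))$ is at most $\gamma$. As $d\to\infty$, the supremum of $\log\tau$ over these models is $2\sqrt{d\log(1+\gamma)}+O_\gamma(\log d)$.
\end{corollary}

\begin{proof}
A Gaussian pair with canonical correlations $r_i$ has $1+\phi^2=\prod_i(1-r_i^2)^{-1}$, and here this product is $\det\Gamma/\det\Sigma$. Since $\Gamma\succeq\Sigma$, the normalization \eqref{eq:normal} holds with $\kappa=1+\gamma$ and $k=1$. The proof of Theorem \ref{thm:main}(i) gives the upper bound. The scalar example of Theorem \ref{thm:small} has $\phi^2\le\kappa-1$ and gives the lower bound.
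\end{proof}

Gaussianity cannot simply be dropped, even for $d=1$. The chain with normal marginals and copula density $1+\beta\operatorname{sgn}(u-\frac12)\operatorname{sgn}(v-\frac12)$ has $\phi^2=\beta^2<1$ and $\rho(n)=\beta^n$, for any $\beta\in(0,1)$. So the uniformity asserted for general chains in the main theorem of \citet{Yin} needs a further hypothesis. We do not use that theorem.

\subsection{Slowly Mixing Time Series Models}
After multiplication by $\sqrt\zeta$, the process of Lemma \ref{lem:triangular} belongs to $\V(d,k)$. It remains to find admissible matrices for which $|q_\ell(1)|$ is large. The first construction is explicit, and is sharp for $k=o(d)$ and for $k=d$. The second is sharp whenever $k/\log d\to\infty$.

\subsubsection{Small rank and full rank}
\begin{theorem}\label{thm:small}
Let $1\le k\le d$ and $m=\lfloor d/k\rfloor$. There is a $k$-dimensional $\X\in\V(d,k)$ with
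\[
\rho(\X,n)\ge1-\frac{20\kappa dn}{\cosh^{2k}\big(m\arccosh\kappa^{1/(2m)}\big)}\qquad\text{for all }n\ge1.
\]
The denominator is at least $\cosh^{2k}\sqrt{m\log\kappa}$, and it equals $\kappa^d$ when $k=d$.
\end{theorem}

\begin{proof}
Put $a=s^{1/m}$ and consider the $m\times m$ matrix $R_m=(aI-N)(I-aN)^{-1}$. This is the classical triangular model of a contraction with rank one defect. Indeed, $I-N\tp N=e_1e_1\tp$, so
\[
I-R_m\tp R_m=(1-a^2)(I-aN\tp)^{-1}e_1e_1\tp(I-aN)^{-1}.
\]
Since $\det R_m=a^m=s$, the singular values of $R_m$ are $s,1,\dots,1$.

Multiply \eqref{eq:q} on the right by $I-aN$ and set $z=1$. This gives $q_1(1)=1/a$ and
\[
q_i(1)=(2/a)\,q_{i-1}(1)-q_{i-2}(1),\qquad2\le i\le m.
\]
This is the Chebyshev recurrence, so $q_m(1)=\cosh\{m\arccosh(1/a)\}$.

The block diagonal matrix with $k$ copies of $R_m$ is $k$-admissible and has size $km\le d$. By \eqref{eq:q}, its last polynomial is $q_m^k$, and Lemma \ref{lem:triangular} gives the stated bound. Finally, $\cosh y\le e^{y^2/2}$ implies $\arccosh(e^x)\ge\sqrt{2x}$, which gives the estimate for the denominator.
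\end{proof}

\subsubsection{Intermediate rank}
Multiplication by $z$ preserves modulus on the arc of $E_\lambda$ and shrinks it by the factor $s$ on the small circle. We show that, for a suitable norm on polynomials of degree less than $d$, it shrinks only about $\lambda d$ directions appreciably. Its matrix can then be rounded to an admissible one.

\begin{theorem}\label{thm:large}
There are constants $C_1,C,d_0$, depending only on $\kappa$, with the following property. Let $d\ge d_0$, $r=\lceil C_1\log d\rceil$ and $r<k\le d$. Then there is a $k$-dimensional $\X\in\V(d,k)$ with
\[
\rho(\X,n)\ge1-n\,d^C\exp\Big\{-dF\Big(\frac{k-r}d\Big)\Big\}\qquad\text{for all }n\ge1.
\]
\end{theorem}

\begin{proof}
Put $j=k-r$, $\lambda=j/d$ and $\epsilon=d^{-5}$. Let $J$ be the arc of $E_\lambda$, and let $h_*$ and $P_0$ be the polynomials of Lemma \ref{A:poly}. Thus $\deg P_0=j$.

\emph{Step 1: a norm on polynomials.} Take $d+1$ Fekete points of $J$, that is, points maximizing the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ on $J$. Let $\nu$ be the average of the uniform measures on these points and on their conjugates. Then $\nu$ is a probability measure on $J$, and
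\[
\max_J|h|\le2(d+1)\|h\|_\nu\qquad\text{whenever }\deg h\le d,
\]
where $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. Let $\|h\|_s^2$ be the average of $|h|^2$ over $|z|=s$.

Suppose that $\deg h\le d$ and that $z^rP_0$ divides $h$. Lemma \ref{A:poly}(c), applied to $h/z^r$, gives $\|h\|_s\le s^rd^C\|h\|_\nu$, where $C$ does not depend on $j$ or $r$. We can thus fix $C_1$ so that
\begin{equation}\label{eq:small}
\|h\|_s^2\le\epsilon^3\|h\|_\nu^2\qquad\text{for all such }h.
\end{equation}
On complex polynomials of degree at most $d$, define the Hermitian forms
\[
Q(h)=\|h\|_s^2+\epsilon^2\|h-h(0)\|_\nu^2,\qquad Q'(h)=\|h\|_s^2+\epsilon^2\|h\|_\nu^2.
\]
Since $|h(0)|\le\|h\|_s$, the triangle inequality gives $|\sqrt{Q'}-\sqrt Q|\le\epsilon\sqrt Q$. Hence
\begin{equation}\label{eq:QQ}
|Q'-Q|\le3\epsilon Q.
\end{equation}

Let $q_0^\circ,\dots,q_d^\circ$ be the orthonormal polynomials of $Q$, with positive leading coefficients. They are real because $\nu$ is invariant under conjugation. The inner product of $h$ with $1$ is $h(0)$, so $q^\circ_0=1$ and $q_i^\circ(0)=0$ for $i\ge1$. Consequently the $q_i^\circ$ satisfy \eqref{eq:q} for a real upper triangular $d\times d$ matrix $R_0$ with positive diagonal. Expand $h_*$ in this basis. Since $Q(h_*)\le2$, the Cauchy--Schwarz inequality and Lemma \ref{A:poly}(b) give
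\begin{equation}\label{eq:kernel}
\sum_{i=0}^dq_i^\circ(1)^2\ge h_*(1)^2/2\ge d^{-C}e^{dF(\lambda)}.
\end{equation}

\emph{Step 2: rounding the singular values.} For $x\in\C^d$ and $h=\sum_{i=1}^dx_iq_{i-1}^\circ$, we have
\[
|x|^2=Q(h),\qquad|R_0x|^2=Q(zh)=s^2\|h\|_s^2+\epsilon^2\|h\|_\nu^2.
\]
The last expression lies between $s^2Q'(h)$ and $Q'(h)$. By \eqref{eq:small}, it is at least $(1-\epsilon)Q'(h)$ when $z^rP_0$ divides $h$. Such $h$ form a subspace of dimension $d-k$. By \eqref{eq:QQ} and the min-max principle, all eigenvalues of $R_0\tp R_0$ lie in $[s^2-3\epsilon,1+3\epsilon]$, and at least $d-k$ of them are at least $1-4\epsilon$.

Moving each eigenvalue by at most $4\epsilon$, we obtain a real symmetric matrix $G$ whose spectrum lies in $[s^2,1]$ and which has at least $d-k$ eigenvalues equal to $1$. Let $G=R\tp R$ be its Cholesky factorization. Then $R$ is $k$-admissible.

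The matrix $\Theta=RR_0^{-1}$ is upper triangular with positive diagonal, and $\|\Theta\tp\Theta-I\|\le C\epsilon$. Its diagonal entries are its eigenvalues, so they are at least $1-C\epsilon$. Therefore
\[
\|\Theta-I\|^2\le\tr(\Theta\tp\Theta)-2\tr\Theta+d\le Cd\epsilon.
\]
For large $d$ we conclude that
\begin{equation}\label{eq:close}
\|R-R_0\|\le Cd^{-2},\qquad(\det R)^2\le(1+C\epsilon)^d(\det R_0)^2\le2(\det R_0)^2.
\end{equation}

\emph{Step 3: rounding preserves growth.} Let $q_i$ be the polynomials of $R$, and define the $(d+1)\times d$ matrices
\[
H=\begin{pmatrix}-e_1\tp\\R-N\end{pmatrix},\qquad H_0=\begin{pmatrix}-e_1\tp\\R_0-N\end{pmatrix}.
\]
We have $\q(1)=e_1\tp(R-N)^{-1}$ and $\det(R-N)=\det R$. The determinant formula for a rank one update gives
\begin{equation}\label{eq:det}
\det(H\tp H)=(\det R)^2\sum_{i=0}^dq_i(1)^2,
\end{equation}
and likewise for $H_0$, $R_0$ and $q_i^\circ$.

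The matrix $H_0$ represents multiplication by $z-1$ in the basis $q_i^\circ$. The form $Q'$ is the squared $L^2$ norm of a measure on $E_\lambda$. So \eqref{eq:QQ} and Lemma \ref{A:poly}(a) give
\[
|H_0x|^2=Q((z-1)h)\ge\tfrac12\dist(1,E_\lambda)^2Q(h)\ge c|x|^2/d.
\]
By \eqref{eq:close}, $|Hx|\ge(1-Cd^{-3/2})|H_0x|$ for all $x$. Hence $\det(H\tp H)\ge\frac12\det(H_0\tp H_0)$ for large $d$. Together with \eqref{eq:kernel}, \eqref{eq:close} and \eqref{eq:det}, this yields
\[
\sum_{i=0}^dq_i(1)^2\ge\frac14\sum_{i=0}^dq_i^\circ(1)^2\ge d^{-C}e^{dF(\lambda)}.
\]
Since $q_1(1)^2\ge1=q_0(1)^2$, some $\ell\in\{1,\dots,d\}$ has $q_\ell(1)^2\ge d^{-C}e^{dF(\lambda)}$, with a larger $C$.

Let $R_\ell$ be the leading $\ell\times\ell$ block of $R$. Its polynomials are $q_0,\dots,q_\ell$. It is $k$-admissible because $R_\ell\tp R_\ell$ is the leading block of $G$. Lemma \ref{lem:triangular} completes the proof.
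\end{proof}

\appendix
\section{Auxiliary lemmas}

\begin{proposition}\label{A:classical}
The following results are classical.
\begin{enumerate}
\item[(a)] \citep{KR} For two jointly Gaussian families, $\rho$ is the supremum of the correlations between their linear combinations. Moreover $\rho\le2\pi\alpha$, where $\alpha=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events in the two $\sigma$-fields.
\item[(b)] \citep[Chapter 7]{Bradley} A stationary Markov chain $\W$ satisfies $\rho(\W,n)\le\rho(\sigma\{\W(0)\},\sigma\{\W(1)\})^n$.
\item[(c)] (Matrix Fej\'er--Riesz theorem; \citealp{Rosenblatt}.) Suppose $\sum_{|j|\le d}G_jz^j$ has real matrix coefficients and is positive definite on $\T$. Then on $\T$ it equals $\Phi^*\Sigma^{-1}\Phi$, where $\Sigma\succ0$ is real and $\Phi$ is a real matrix polynomial of degree at most $d$, with $\Phi(0)=I$, that is invertible for $|z|\le1$.
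\item[(d)] \citep[Theorem A]{Baernstein} If $u$ is continuous and subharmonic on $\C$, then
\[
u^\star(re^{i\omega})=\sup\Big\{\int_Bu(re^{it})\,dt:B\subset[-\pi,\pi]\text{ of measure }2\omega\Big\}
\]
is subharmonic for $r>0$, $0<\omega<\pi$, and continuous for $r>0$, $0\le\omega\le\pi$.
\end{enumerate}
\end{proposition}

We also use standard potential theory \citep{Ransford}. Let $K$ be a finite union of nondegenerate continua. Then $\mu_K$ has no atoms, is carried by $\partial K$, and
\begin{equation}\label{eq:green}
g_K(z)=\int\log|z-w|\,d\mu_K(w)-\log\capa K.
\end{equation}
This function is continuous, nonnegative and subharmonic on $\C$. It vanishes on $K$, is harmonic off $K$, and decreases when $K$ increases. If $K$ lies in the closed unit disc, then $\int_\T g_K=-\log\capa K$. For an arc with $0<\theta<\pi$, the exterior conformal map is $\{z+1+\sqrt{z^2-2z\cos\theta+1}\}/\{2\cos(\theta/2)\}$. Hence
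\begin{equation}\label{eq:arc}
\capa J(\theta)=\cos(\theta/2),\qquad g_{J(\theta)}(1)=\arccosh\{1/\cos(\theta/2)\}.
\end{equation}
For a single continuum $K$ we have
\begin{equation}\label{eq:lowner}
g_K(z)^2\le4\dist(z,K)/\diam K.
\end{equation}
Indeed, $\capa K\ge\diam K/4$, and the conformal map $\psi$ from $|w|>1$ onto the exterior of $K$ that fixes infinity satisfies L\"owner's bound $|\psi'(w)|\ge(1-|w|^{-2})\capa K$ \citep{Pommerenke}. Integration along the preimage of a shortest segment from $z$ to $K$ gives $\dist(z,K)\ge2\{\cosh g_K(z)-1\}\capa K$, and \eqref{eq:lowner} follows.

The next lemma is an application of Baernstein's star function method.

\begin{lemma}\label{A:extremal}
Let $0<\theta<\pi$, and let $E$ be either $J(\theta)$ or $\mathbb D_s\cup J(\theta)$. Let $u\ge0$ be continuous and subharmonic on $\C$, with $u(z)-\log^+|z|$ bounded above and $\int_\T u\le-\log\capa E$. In the second case, assume also that $u=0$ on $\mathbb D_s$. Then $\max_\T u\le g_E(1)$.
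\end{lemma}

\begin{proof}
Write $g=g_E$. Let $r_0=0$ in the first case and $r_0=s$ in the second. Let $\bar u(r)$ and $\bar g(r)$ denote averages over $|z|=r$, so that $\bar u(1)\le\bar g(1)$. By \eqref{eq:green}, $\bar g(r)=\bar g(1)+\log r$ for $r\ge1$. On $[r_0,1]$, the function $\bar g$ is constant in the first case, and is affine in $\log r$ with $\bar g(s)=0$ in the second. As a function of $\log r$, the mean $\bar u$ is convex and nondecreasing, with slope at most $1$. It follows that $\bar u(r)\le\bar g(r)$ for all $r>r_0$.

Put
\[
\Omega=\{re^{i\omega}:r>r_0,\ 0<\omega<\pi\}\setminus J(\theta),\qquad
V(re^{i\omega})=\int_{-\omega}^\omega g(re^{it})\,dt.
\]
At a point of $\Omega$, the arc of integration avoids $E$. Differentiating twice in the coordinates $(\log r,\omega)$ shows that $V$ is harmonic there. By Proposition \ref{A:classical}(d), $u^\star-V$ is subharmonic on $\Omega$. It is bounded above by the growth condition on $u$.

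On the positive real axis, and on $|z|=s$ in the second case, $u^\star-V$ vanishes. On the negative real axis it equals $2\pi(\bar u-\bar g)\le0$. On $J(\theta)$ we have $V=2\pi\bar g(1)$, because $g$ vanishes on the arc, while $u^\star\le2\pi\bar u(1)$, because $u\ge0$. The extended maximum principle, with exceptional points $0$ and $\infty$, gives $u^\star\le V$ on $\Omega$. Divide the inequality $u^\star(e^{i\omega})\le V(e^{i\omega})$ by $2\omega$ and let $\omega\downarrow0$.
\end{proof}

\begin{lemma}\label{A:F}
The angle in Definition \ref{def:F} exists and is unique, and $F$ is positive and strictly increasing on $(0,1]$. For $0<\lambda'<\lambda\le1$,
\[
F(\lambda')\ge\frac{\lambda'}\lambda F(\lambda),\qquad
F(\lambda)\le2\arccosh(\kappa^{\lambda/2})\le2\sqrt{\lambda\log\kappa}+\lambda\log\kappa.
\]
\end{lemma}

\begin{proof}
Capacity is continuous along decreasing sequences of compact sets and increasing sequences of Borel sets, and it ignores finite sets. So $\capa(\mathbb D_s\cup J(\theta))$ is continuous on $[0,\pi]$, with end values $1$ and $s$. For $0<\theta<\theta'\le\pi$, subtract the Green function of $\mathbb D_s\cup J(\theta)$ from that of $\mathbb D_s\cup J(\theta')$. The difference is nonnegative and harmonic on the connected complement of $\mathbb D_s\cup J(\theta)$, including infinity, and it has some positive boundary values. It is therefore positive at $\infty$ and at $1$. This proves the first sentence.

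For the first inequality, apply Lemma \ref{A:extremal} with $E=E_{\lambda'}$ and $u=(\lambda'/\lambda)g_\lambda$. For the second, apply it with $u=g_\lambda$ and $E$ the arc of capacity $s^\lambda$, and use \eqref{eq:arc}. The third follows from $\arccosh(e^x)=x+\log(1+\sqrt{1-e^{-2x}})\le x+\sqrt{2x}$.
\end{proof}

The last lemma uses the standard device of discretizing an equilibrium measure \citep{ST}. We give the proof because the constants must be uniform in $\lambda$.

\begin{lemma}\label{A:poly}
Let $1\le j<d$ be integers, let $\lambda=j/d$, and write $E_\lambda=\mathbb D_s\cup J$. The following hold with $C$ depending only on $\kappa$.
\begin{enumerate}
\item[(a)] $\dist(1,E_\lambda)\ge(1-s)/\sqrt d$.
\item[(b)] There is a real polynomial $h_*$ of degree at most $d$ with $|h_*|\le1$ on $E_\lambda$ and $h_*(1)\ge d^{-C}e^{dF(\lambda)/2}$.
\item[(c)] There is a complex polynomial $P_0$ of degree $j$ such that every multiple $h$ of $P_0$ with $\deg h\le d$ satisfies $\max_{\mathbb D_s}|h|\le d^C\max_J|h|$.
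\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $J=J(\theta)$, then $\cos(\theta/2)\le\capa E_\lambda\le s^{1/d}$. Hence $\dist(1,J)^2=4\sin^2(\theta/2)\ge4(1-s^2)/d$. Also $\dist(1,\mathbb D_s)=1-s$.

For the other parts, write $g=g_\lambda$, $\mu=\mu_{E_\lambda}$, $K_0=\partial\mathbb D_s$ and $K_1=J$. Evaluating \eqref{eq:green} at $0$ gives $\mu(K_0)=\lambda$. So the restrictions of $d\cdot\mu$ to $K_0$ and $K_1$ have integer masses $j$ and $d-j$. Let $u_i(z)=d\int_{K_i}\log|z-w|\,\mu(dw)$. Then
\begin{equation}\label{eq:sum}
u_0+u_1=d\cdot g+j\log s.
\end{equation}
Both $u_i$ are continuous, since their sum is continuous and $K_0\cap K_1=\emptyset$.

Split $K_i$ into consecutive subarcs of $\mu$-mass $1/d$, and let $P_i$ be a monic polynomial with one zero chosen from each subarc. For $z\notin K_i$, the error $|\log|P_i(z)|-u_i(z)|$ is at most the total variation of $w\mapsto\log|z-w|$ along $K_i$. That function has at most three monotone pieces, so
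\begin{equation}\label{eq:discrete}
\big|\log|P_i(z)|-u_i(z)\big|\le3\log\Big(1+\frac{\diam K_i}{\dist(z,K_i)}\Big).
\end{equation}

(b) Let $P=s^{-j}P_0P_1$. On the level set $\{g=1/d\}$ we have $g_{K_i}\ge1/d$, so \eqref{eq:lowner} bounds the right side of \eqref{eq:discrete} by $3\log(5d^2)$. By \eqref{eq:sum}, $|P|\le d^C$ on that level set, and hence on $E_\lambda$ by the maximum principle. Part (a), \eqref{eq:sum} and \eqref{eq:discrete} give $|P(1)|\ge d^{-C}e^{dF(\lambda)/2}$. Multiply $P$ by a constant so that $\max_{E_\lambda}|P|=1$ and $P(1)>0$. Since $E_\lambda$ is invariant under conjugation, $h_*(z)=\{P(z)+\overline{P(\bar z)}\}/2$ has the required properties.

(c) Let $h=P_0h_1$ with $\deg h_1\le d-j$, normalized so that $\max_J|h|=1$. On $J$ we have $g=0$ and $\dist(z,K_0)=1-s$. So \eqref{eq:sum} and \eqref{eq:discrete} give
\[
\log|h_1|-u_1\le-j\log s+C\qquad\text{on }J.
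\]
The left side is upper semicontinuous on $\C$, subharmonic off $J$, and bounded above near infinity. The inequality therefore holds on all of $\C$.

On the circle $|z|=se^{1/d}$, \eqref{eq:discrete} gives $\log|P_0|\le u_0+C\log d$, and $g(z)\le\log(|z|/s)=1/d$. Adding the two bounds and using \eqref{eq:sum}, we obtain $\log|h|\le C\log d$ on that circle. The maximum principle finishes the proof.
\end{proof}

\end{document}
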